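# Almost linear convergence of gradient sampling, independent of dimension, for a class of nonlinear models with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of evaluations of a quantity of interest (QoI) and its gradient needed to compute its expectation under $N$ Gaussian inputs, with no decay or ordering of the inputs. We assume that the QoI is bounded, Lipschitz and smooth. We also assume that it can be approximated to accuracy $a$, outside a small set, by a model that reads about $a^{-p}$ unknown linear combinations of the inputs and has comparable description length, where $p\ge2$. Then $k$ independent samples give the expectation with error $O(k^{-1/2-1/p+\eta})$, uniformly in $N$. The required smoothness grows as $\eta>0$ decreases.

For smooth superpositions of plane waves (Barron classes) the rate is $k^{-1+\eta}$. On these classes we prove that, uniformly in $N$, no method improves the exponent $1$, and no method using only function values improves the Monte Carlo exponent $1/2$. The upper bound $k^{-1+\eta}$ also holds for the criticality eigenvalue of a one-speed slab reactor whose cross-sections are bounded smooth transforms of arbitrarily correlated Gaussian fields, with scattering and total fission bounded below. All bounds count evaluations only. The post-processing is an exhaustive search.

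## Introduction

A basic task of uncertainty quantification is to compute the expectation of an output $Q(y)$ of a differential equation whose coefficients depend on a random vector $y\in\mathbb R^N$. Each evaluation requires an expensive solve, and $N$ can be very large. In reactor physics, for instance, the criticality eigenvalue depends nonlinearly on thousands of cross-sections, which may be uncorrelated and vary widely.

Monte Carlo sampling with $k$ evaluations has error of order $k^{-1/2}$ for every $N$. Quasi-Monte Carlo and sparse polynomial methods can be much faster, but their dimension-independent rates rest on decay or summability of the input expansion [3, 10].

An adjoint solve returns all of $\nabla Q(y)$ at about the cost of one evaluation. Stoyanov and Webster [17] use sampled gradients to split the inputs into active and passive subspaces. They argue that this converges like $1/k$, independently of $N$, for nonlinear problems and without assumptions on correlation. Their estimate concerns the projection step and does not count the cost of integrating over the active subspace. In their reactor example the dimension of that subspace rises from 2 to 103 as the tolerance falls from $10^{-2}$ to $10^{-4}$. The error bounds for active subspaces in [6, 18] also concern the projection. This leaves the underlying question open: *when every evaluation is counted, can gradients give the rate $1/k$ for nonlinear QoIs, uniformly in the dimension?*

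The closest results treat special structures. For a quadratic form a gradient is a matrix-vector product, and Hutch++ [13] estimates the trace of a positive semidefinite matrix with relative error $O(1/k)$. Amsel et al. [2] show that about $\sqrt{\log|\mathcal F|}$ such products suffice to select a near-best matrix from a finite family $\mathcal F$. Shallow networks with linearly independent weights can be identified from derivative information [8, 14]. For sparse polynomial approximation, Adcock and Sui [1] obtain from gradient samples a stronger error norm at the same order of sample complexity. We know of no dimension-independent rate near $1/k$ for general superpositions of nonlinear ridge functions.

The main contribution of this work is an affirmative answer, up to an arbitrarily small loss in the exponent. Let the inputs be standard Gaussian, and let $\mathcal B_q$ consist of the functions

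$$Q(y)=\int\cos(\langle\xi,y\rangle+b)\,d\alpha(\xi,b),\qquad \alpha\ge0,\quad\int(1+|\xi|)^q\,d\alpha\le1 .$$

Let $e_k^{\rm val}$ be the supremum over $N$ of the minimax root mean square error for the expectation on $\mathcal B_q$, using values at $k$ adaptively chosen points. Define $e_k^{\rm grad}$ likewise, with gradients also available. We prove that for every $\eta>0$ and $q\ge q_0(\eta)$,

$$c\,k^{-1/2}\le e_k^{\rm val}\le k^{-1/2},\qquad c\,k^{-1-\eta}\le e_k^{\rm grad}\le C\,k^{-1+\eta}.$$

Independent Gaussian samples attain the upper bounds.

The gradient bound follows from a general result, Theorem 2. A model that reads $s$ linear combinations of the inputs has $Ns$ unknown coefficients, yet under our assumptions little more than $s$ gradient samples match its accuracy. The proof alternates two steps. First, sampling narrows the gradient at a new point to a short list of possibilities. Second, functions whose gradients lie in short lists are determined by their restrictions to a random subspace of small dimension, on which the models have few parameters. The next lists can then be shorter. The second step, Theorem 1, is a nonlinear relative of the Johnson–Lindenstrauss lemma [11] and is the main new tool. Repeatedly pruning a set of candidates is also the strategy of [2] for matrices.

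In §1 we state the assumptions and construct an active subspace. In §2 we relate lists of gradients to the error. In §3 we give the sampling algorithm and its analysis. In §4 we treat plane waves, including the lower bounds, and the reactor problem.

## 1 Problem setting

Let $\rho$ be the standard Gaussian measure on $\mathbb R^N$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the norm of $L^2_\rho$, and $F=\sum_dF_d$ for the decomposition of $F$ by Hermite degree. For a scalar or vector function $f$ and $a\ge0$, put

$$[f]_a=\big\|(|f|-a)_+\big\| .$$

Then $[f+g]_{a+b}\le[f]_a+[g]_b$ and $\rho(|f|>2a)\le[f]_a^2/a^2$.

A *gradient sample* is a triple $(y,Q(y),\nabla Q(y))$ with $y\sim\rho$, and samples are independent. A method may be randomized. It knows a class $\mathcal F$ containing $Q$, and its cost is the number of samples.

**Assumption 1.** For some $p\ge2$, $q\in\mathbb N$ and $B\ge1$, the class $\mathcal F\subset C^2(\mathbb R^N)$ satisfies the following.

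- **(A1)** $|F|\le1$ and $|\nabla F|\le1$ for all $F\in\mathcal F$.
- **(A2)** $\sum_dd^q\|F_d\|^2\le B$ for all $F\in\mathcal F$.
- **(A3)** For all $0<\tau\le a\le1$ there are a positive integer $s\le Ba^{-p}\log^B(e/\tau)$ and a set of at most $e^s$ one-Lipschitz functions $S:\mathbb R^s\to\mathbb R$ with this property. Each $F\in\mathcal F$ has an $S$ in the set and a matrix $W\in\mathbb R^{s\times N}$ such that
$$|W|\le(e/\tau)^B,\qquad[F-S(W\,\cdot)]_a\le\tau .$$

The matrix $W$ depends on $F$ and is unknown. Its rows need not be sparse, separated or linearly independent.

Throughout §§1–3, $M$ is a positive integer, chosen in §3, and $q=2M+3$. The integer $R$ is sufficiently large in terms of $M,p,B$, and

$$\tau=R^{-M}.$$

Constants $C$ depend only on $M,p,B$. In particular, any factor $C\log^C(1/\tau)$ is at most $R$.

**Lemma 1 (Values control gradients).** *Let $f$ be a member of $\mathcal F$ or a difference of two members.*

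*(a) If $\|f\|\le\epsilon$ and $\epsilon\ge\tau$, then $\|f\|,\|\nabla f\|,\|\nabla^2f\|\le2R\epsilon$.*

*(b) If $P$ is an orthogonal projection and $\tilde f(y)$ depends only on $(I-P)y$, then*
$$[P\nabla f]_{Ra}\le R\big([f-\tilde f]_a+\tau\big).$$

**Proof.** Let $f^\circ=\sum_{d\le R}f_d$. For $j\le2$, the functions $\nabla^jf_d$ are orthogonal and $\|\nabla^jf_d\|^2\le d^j\|f_d\|^2$. Hence

$$\|\nabla^j(f-f^\circ)\|^2\le4BR^{2-q}\le\tau^2/4, \tag{1.1}$$

and (a) follows.

For (b) we use the interpolation formula of M. Riesz [19, Ch. X]: there are nodes $t_j$ and weights $c_j$ with $\sum|c_j|=R$ such that $T'(0)=\sum c_jT(t_j)$ for every trigonometric polynomial $T$ of degree at most $R$. Take independent $y,g\sim\rho$ and set

$$y_t=(I-P)y+P(y\cos t+g\sin t)\sim\rho .$$

Since $\tilde f(y_t)$ is constant in $t$, the formula applies to $T(t)=(f^\circ-\tilde f)(y_t)$. It gives

$$|\langle P\nabla f^\circ(y),g\rangle|\le Ra+\sum_j|c_j|\big(|f^\circ-\tilde f|-a\big)_+(y_{t_j}).$$

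Take the $L^2$ norm in $g$, subtract $Ra$, and take the $L^2$ norm of the positive part in $y$. This yields $[P\nabla f^\circ]_{Ra}\le R[f^\circ-\tilde f]_a$. By (1.1), replacing $f^\circ$ by $f$ costs at most $(R+1)\tau/2$. □

### 1.1 Active and passive subspaces

As in [17], the active subspace is the span of sampled gradients and the passive subspace is its orthogonal complement. We count the samples that enlarge the span substantially, by a determinant argument familiar from greedy reduced bases [7].

**Lemma 2 (Active subspace).** *Let $Q\in\mathcal F$, and let $V$ be the span of $k\ge\tau^{-p}$ sampled gradients. Then $\mathbb E\|\operatorname{dist}(\nabla Q,V)\|^2\le R^3\tau^2$.*

**Proof.** Fix $a\in[\tau,1]$ and take $s,S,W$ from (A3). Let $P$ project onto $\ker W$. Lemma 1(b) gives $[P\nabla Q]_{Ra}\le2R\tau$. Put $b=2Ra$ and call a sample *regular* if $|P\nabla Q|\le b$ there. A sample is irregular with probability at most $4\tau^2/a^2$. Call a sample *essential* if its gradient is farther than $3b$ from the span of the earlier gradients.

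Suppose that $t\ge2s$ samples are both regular and essential. The Gram determinant of their gradients is at least $(3b)^{2t}$. The $s$ largest eigenvalues of the Gram matrix sum to at most $t$. The others sum to at most $tb^2$, because the gradients lie within $b$ of the row space of $W$. By the arithmetic-geometric mean inequality,

$$(3b)^{2t}\le(t/s)^s(2b^2)^{t-s}\le3^tb^{2t-2s}.$$

So at most $2s\log(1/\tau)$ samples are regular and essential.

The probability that the $j$th sample is essential is nonincreasing in $j$. For a new point $y$ we therefore have

$$\mathbb P\big(\operatorname{dist}(\nabla Q(y),V)>6Ra\big)\le\frac{4\tau^2}{a^2}+\frac{2s\log(1/\tau)}k\le C\frac{\tau^2}{a^2}\log^{B+1}(1/\tau).$$

The distance is at most 1. Integrating the tail bounds its second moment by $CR^2\tau^2\log^{B+2}(1/\tau)$. □

The subspace $V$ may have dimension $k$, which is far too large for a conventional quadrature with $k$ nodes. It serves only to start the iteration.

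## 2 The gradient and the error

An *$h$-list* $\mathcal L$ is a nonempty family of at most $e^h$ measurable vector fields on $\mathbb R^N$. We write $\mathcal L(y)$ for the set of their values at $y$, and

$$d(u,\mathcal L)=\big\|\operatorname{dist}(\nabla u(\cdot),\mathcal L(\cdot))\big\| .$$

The nearest member may change arbitrarily with $y$. A bound on $d(u,\mathcal L)$ therefore does not confine $u$ to $e^h$ possibilities.

**Theorem 1 (Random sections).** *Let $0<\kappa\le1$, $h\ge1$, $\Delta>0$, $n=\lceil\kappa^{-2}\rceil$ and $m=\lceil h\kappa^{-4}\rceil$. Let $g_{lj}$, for $l\le n$ and $j\le m$, be independent $N(0,I/n)$ vectors. Let $\hat\rho$ be the uniform distribution on the $m^n$ sums $g_{1j_1}+\dots+g_{nj_n}$.*

*Given an $h$-list $\mathcal L$, let $\mathcal U$ be the set of bounded $C^2$ functions with*
$$\|u\|,\ \|\nabla u\|,\ \|\nabla^2u\|\le\Delta,\qquad d(u,\mathcal L)\le\kappa\Delta .$$
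*There are nonnegative random variables $\mathcal E_u$, $u\in\mathcal U$, with $\mathbb E\,\mathcal E_u\le C_0\kappa\Delta^2$ for an absolute constant $C_0$, such that for all $u,u'\in\mathcal U$ and $a\ge0$,*

$$[u-u']_a^2\le\int(|u-u'|-a)_+^2\,d\hat\rho+\mathcal E_u+\mathcal E_{u'} . \tag{2.1}$$

Each error term in (2.1) belongs to a single function. This is what will spare us a union bound over pairs.

**Proof.** We use Lindeberg's method, replacing $n$ Gaussian summands one at a time. Let $\gamma=N(0,I/n)$. Take $x_1,\dots,x_n,x'\sim\gamma$ and uniform indices $J_1,\dots,J_n\in\{1,\dots,m\}$, independent of each other and of $g=(g_{lj})$. Let $\rho_l$ be the law, given $g$, of

$$\sum_{i\le l}g_{iJ_i}+\sum_{i>l}x_i .$$

Then $\rho_0=\rho$ and $\rho_n=\hat\rho$. Fix $l\ge1$ and put

$$z=\sum_{i<l}g_{iJ_i}+\sum_{i>l}x_i,\qquad\hat\gamma=\frac1m\sum_j\delta_{g_{lj}} .$$

The pair $(z,x')$ is independent of $\hat\gamma$, and $z+x'$ has unconditional law $\rho$.

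*Step 1: one function.* Let $v_u$ be the point of $\mathcal L(z+x')$ nearest to $\nabla u(z+x')$, with ties broken in a fixed order. Define

$$\bar u=\int u(z+x)\,d\gamma(x),\qquad X_u(x)=u(z+x)-\bar u,\qquad r_u(x)=X_u(x)-\langle v_u,x\rangle .$$

Both $X_u$ and $r_u$ have $\gamma$-mean zero. Write $\|\cdot\|_\gamma$ and $\|\cdot\|_{\hat\gamma}$ for $L^2$ norms in $x$. The Poincaré constant of $\gamma$ is $1/n$, so

$$\mathbb E\bar u^2\le\Delta^2,\quad\mathbb E|v_u|^2\le4\Delta^2,\quad\mathbb E\|X_u\|_\gamma^2\le\frac{\Delta^2}n,\quad\mathbb E\Big(\int X_u\,d\hat\gamma\Big)^2\le\frac{\Delta^2}{nm}. \tag{2.2}$$

Applying the Poincaré inequality to $r_u$ and then to $\nabla u$ gives

$$\mathbb E\|r_u\|_\gamma^2\le\frac1n\mathbb E|\nabla u(z+x_l)-v_u|^2\le\frac2n\Big(\frac{2\Delta^2}n+\kappa^2\Delta^2\Big)\le\frac{6\kappa^2\Delta^2}n. \tag{2.3}$$

By independence, the expected squared norms of $X_u$ and $r_u$ are unchanged when $\hat\gamma$ replaces $\gamma$.

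*Step 2: the list.* Condition on $(z,x')$. For each nonzero difference $w$ of two points of $\mathcal L(z+x')$, consider the quadratic Wasserstein distance between the laws of $\sqrt n\langle w,x\rangle/|w|$ under $\gamma$ and under $\hat\gamma$. Let $\omega$ be the largest of these distances, or $0$ if there is no such $w$.

Each distance compares $N(0,1)$ with the empirical measure of $m$ standard normal variables. Its second moment is $O(m^{-1/2})$ by [9, Theorem 1], and it is an $m^{-1/2}$-Lipschitz function of those variables. There are at most $e^{2h}$ differences, so Gaussian concentration gives

$$\mathbb E[\omega^2\mid z,x']=O(m^{-1/2}+h/m)=O(\kappa^2), \tag{2.4}$$

with absolute constants.

*Step 3: a pair.* Let $\phi(t)=(|t|-a)_+^2$, $t_0=\bar u-\bar u'$ and $X=X_u-X_{u'}$. The derivative $\phi'$ is 2-Lipschitz and vanishes at $0$. Hence $\psi(t)=\phi(t_0+t)-\phi(t_0)-\phi'(t_0)t$ satisfies

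$$|\psi(t)-\psi(t')|\le|t-t'|(|t|+|t'|).$$

Let $D$ be the quadratic Wasserstein distance between the laws of $X$ under $\gamma$ and $\hat\gamma$. An optimal coupling and the Cauchy–Schwarz inequality give

$$\Big|\int\phi(t_0+X)\,d(\gamma-\hat\gamma)\Big|\le2|t_0|\Big|\int X\,d\hat\gamma\Big|+D\big(\|X\|_\gamma+\|X\|_{\hat\gamma}\big). \tag{2.5}$$

Define

$$\theta_1(u)=|\bar u|,\qquad\theta_2(u)=\Big|\int X_u\,d\hat\gamma\Big|,$$

$$\theta_3(u)=\|r_u\|_\gamma+\|r_u\|_{\hat\gamma}+\frac{|v_u|\,\omega}{\sqrt n},\qquad\theta_4(u)=\|X_u\|_\gamma+\|X_u\|_{\hat\gamma}.$$

Since $X=\langle v_u-v_{u'},x\rangle+r_u-r_{u'}$, we have $D\le\theta_3(u)+\theta_3(u')$. The other three factors in (2.5) split in the same way. By Young's inequality, (2.5) is at most $e_u+e_{u'}$, where

$$e_u=\frac{2\kappa}n\theta_1(u)^2+\frac{2n}\kappa\theta_2(u)^2+\frac1\kappa\theta_3(u)^2+\kappa\,\theta_4(u)^2 .$$

From (2.2)–(2.4) and $1/(\kappa m)\le2\kappa/n$ we get $\mathbb Ee_u\le C_0\kappa\Delta^2/n$.

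Averaging (2.5) conditionally on $g$ gives

$$\Big|\int\phi(u-u')\,d(\rho_{l-1}-\rho_l)\Big|\le\mathbb E[e_u+e_{u'}\mid g].$$

Let $\mathcal E_u$ be the sum of $\mathbb E[e_u\mid g]$ over $l=1,\dots,n$. Summing over $l$ proves (2.1). □

We say that a set $\mathcal A$ of functions has *complexity $\Lambda$ at accuracy $\delta$* if the following holds for every $0<a\le1$. There is $\mathcal N_a\subset\mathcal A$ with $\log|\mathcal N_a|\le\Lambda/a^2$ such that each $f\in\mathcal A$ has an $f'\in\mathcal N_a$ with $[f-f']_a\le\delta$.

**Corollary 1 (Short lists give low complexity).** *Let $\mathcal A\subset\mathcal F$ be nonempty with $L^2_\rho$ diameter at most $\epsilon\le2$, and put $\Delta=2R\epsilon$. Suppose that $\tau/\epsilon\le\kappa\le1$ and $1\le h\le\tau^{-p-1}$, and that one $h$-list satisfies $d(F,\mathcal L)\le\kappa\Delta$ for all $F\in\mathcal A$. Put*
$$\Lambda=R\,h\,\kappa^{-6}\tau^{2-p}.$$
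*Then $\mathcal A$ has complexity $\Lambda$ at accuracy $C\sqrt\kappa\,\Delta$, and $\{\nabla F:F\in\mathcal A\}$ has complexity $R^2\Lambda$ at accuracy $CR\sqrt\kappa\,\Delta$.*

**Proof.** Fix $F^*\in\mathcal A$. By Lemma 1(a), Theorem 1 applies to the functions $F-F^*$ with the list $\mathcal L-\nabla F^*$. Write $\mathcal E_F$ for the error terms and put $\delta^2=(36+12C_0)\kappa\Delta^2$. Note that $\tau^2\le\kappa\Delta^2$.

Let $2\tau\le a\le1$, and let $\mathcal N\subset\mathcal A$ be a finite set whose distinct members satisfy $[F-F']_a>\delta$. For each $F\in\mathcal N$ take $S_F,W_F$ from (A3) with parameters $a/2$ and $\tau$. Call $F$ *good* if

$$\mathcal E_F\le6C_0\kappa\Delta^2,\qquad\int\big(|F-S_F(W_F\,\cdot)|-\tfrac a2\big)_+^2d\hat\rho\le6\tau^2,\qquad\sum_{l,j}|W_Fg_{lj}|^2\le6m(e/\tau)^{2B}.$$

Since $\mathbb E\hat\rho=\rho$, Markov's inequality shows that each condition fails with probability at most $1/6$. We may thus fix $g$ for which at least half of $\mathcal N$ is good.

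For good $F$, the vector $(W_Fg_{lj})_{l,j}\in\mathbb R^{snm}$ lies in a fixed ball. Partition that ball into $\exp(Csnm\log(1/\tau))$ cells of diameter at most $\tau/\sqrt n$, and label $F$ by its cell and by $S_F$.

If two good functions $F,F'$ have the same label, their models differ by at most $\tau$ on the support of $\hat\rho$. Then

$$\int(|F-F'|-a)_+^2\,d\hat\rho\le(2\sqrt6+1)^2\tau^2\le36\tau^2 .$$

By (2.1), $[F-F']_a\le\delta$, so $F=F'$. Counting labels and using $nm\le4h\kappa^{-6}$, we obtain

$$\log|\mathcal N|\le Csnm\log(1/\tau)\le\Lambda/a^2 .$$

A maximal such $\mathcal N$ serves as $\mathcal N_a$. For $a<2\tau$ we use $\mathcal N_{2\tau}$, which adds at most $2\tau$ to the accuracy. For the gradients we use $\mathcal N_{a/R}$ and Lemma 1(b) with $P=I$ and $\tilde f=0$. □

## 3 The sampling approach and error analysis

We now go in the other direction, from low complexity to short lists. The tool is the weighted majority method [12] with list-valued predictions, as in online list learning [15].

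**Lemma 3 (Low complexity gives short lists).** *Let $\mathcal G$ be a set of scalar or vector functions, bounded by 1, with complexity $\Lambda$ at accuracy $\delta\ge\tau$. Suppose an unknown $f^*\in\mathcal G$ is observed at $k$ independent points with law $\rho$.*

*(a) For every $h\ge R$ one can construct an $h$-list $\mathcal L$ with*
$$\mathbb E\|\operatorname{dist}(f^*,\mathcal L)\|^2\le C\log(1/\tau)\Big(\delta^2+\frac\Lambda{kh}\Big).$$

*(b) In the scalar case one can construct a function $\hat f$ with*
$$\mathbb E\|f^*-\hat f\|^2\le C\log(1/\tau)\Big(\delta^2+\frac\Lambda k\Big).$$

**Proof.** Fix an integer $\ell\ge1$. We run the following procedure at each *level* $a\in\{1,\frac12,\frac14,\dots\}\cap[\tau,1]$. Every $f\in\mathcal N_a$ starts with weight 1. At each sample point where $|f-f^*|>2a$, we say that $f$ *errs* and divide its weight by $4\ell$.

Given the current weights, call $f$ *popular at $y$* if the functions $f'$ with $|f'(y)-f(y)|\le4a$ carry more than a fraction $1/(\ell+1)$ of the total weight. Among the values $f(y)$ of popular functions, choose greedily, in a fixed order, a maximal set $\mathcal L_a(y)$ with pairwise distances greater than $8a$. The balls of radius $4a$ about these values are disjoint, so $|\mathcal L_a(y)|\le\ell$.

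Say that level $a$ *misses* at $y$ if $\operatorname{dist}(f^*(y),\mathcal L_a(y))>10a$. At a miss, the functions that do not err carry at most a fraction $1/(\ell+1)$ of the weight, since otherwise each of them would be popular. A miss at a sample point therefore multiplies the total weight by at most

$$\frac1{\ell+1}+\frac\ell{\ell+1}\cdot\frac1{4\ell}=\frac5{4(\ell+1)}\le(4\ell)^{-1/3}.$$

Comparing the total weight with the weight of any one $f\in\mathcal N_a$ gives

$$\#\{\text{misses}\}\le3\,\#\{\text{errors of }f\}+\frac{3\log|\mathcal N_a|}{\log4\ell}.$$

Some $f\in\mathcal N_a$ errs with probability at most $\delta^2/a^2$. Freeze all weights just before a uniformly chosen sample. At a new point $y\sim\rho$,

$$\mathbb P(\text{level }a\text{ misses})\le\frac3{a^2}\Big(\delta^2+\frac\Lambda{k\log4\ell}\Big).$$

Let $a^*(y)$ be the largest level that misses, or $\tau$ if none does. Summing over the levels,

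$$\mathbb E\|a^*\|^2\le C\log(1/\tau)\Big(\delta^2+\frac\Lambda{k\log4\ell}\Big).$$

For (a), take $\ell=\lfloor e^{h/2}\rfloor$ and $\mathcal L(y)=\{0\}\cup\bigcup_a\mathcal L_a(y)$. This is an $h$-list, and $\operatorname{dist}(f^*,\mathcal L)\le20a^*$.

For (b), take $\ell=1$ and consider the sets

$$[-1,1]\cap\bigcap_{\text{levels }a'\ge a}\big(\mathcal L_{a'}(y)+[-10a',10a']\big).$$

Let $\hat f(y)$ be the least point of this set for the smallest level $a$ at which it is nonempty, or $0$ if there is none. If no level $a'\ge a$ misses, the set contains $f^*(y)$ and has diameter at most $20a$. Hence $|f^*-\hat f|\le40a^*$. □

Given $0<\beta\le1/4$, we fix

$$T=\Big\lceil\frac{p+1}\beta\Big\rceil,\qquad K=10\cdot2^T,\qquad M=\Big\lceil\frac{6K+3}\beta\Big\rceil,$$

and set

$$k_0=\lceil\tau^{-p-2\beta}\rceil,\qquad\kappa_t=R^{4-K2^{-t}},\qquad h_t=\max\{\tau^{\beta t-p-1},R\}\qquad(0\le t\le T).$$

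These choices give

$$\kappa_{t+1}=R^2\sqrt{\kappa_t},\quad\kappa_T=R^{-6},\quad h_t/h_{t+1}\le\tau^{-\beta},\quad h_T=R,\quad R^{6K+3}\le\tau^{-\beta}. \tag{3.1}$$

**Algorithm 1 (Shrink the set of candidates).** Set $\mathcal A=\mathcal F$ and $\epsilon=2$. While $\epsilon\ge R^K\tau$, put $\Delta=2R\epsilon$ and perform the following steps. Each construction uses $k_0$ new gradient samples.

1. Form the active subspace $V$. Take a $\tau$-net of its unit ball with at most $(3/\tau)^{k_0}$ points, and round the points to the grid $\tau N^{-1/2}\mathbb Z^N$. Let $\mathcal L_0$ be the resulting list of constant vector fields.
2. For $t=0,\dots,T$, set $\mathcal A_t=\{F\in\mathcal A:d(F,\mathcal L_t)\le\kappa_t\Delta\}$. If $t<T$, apply Lemma 3(a) to the gradients of $\mathcal A_t$ to obtain an $h_{t+1}$-list $\mathcal L_{t+1}$.
3. Apply Lemma 3(b) to $\mathcal A_T$ to obtain $\hat f$. Replace $\mathcal A$ by $\{F\in\mathcal A:\|F-\hat f\|\le\epsilon/(2R)\}$, and replace $\epsilon$ by $\epsilon/R$.

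Return any member of $\mathcal A$. If a candidate set becomes empty, return a fixed member of $\mathcal F$.

The data enter only through grid points and error counts. These take countably many values, so all selections are measurable.

**Theorem 2 (Convergence of gradient sampling).** *For every $p\ge2$ and $\eta>0$ there is $q=q(p,\eta)$ with the following property. If $\mathcal F$ satisfies Assumption 1 with parameters $p,q,B$, then from $k\ge2$ gradient samples of any $Q\in\mathcal F$ one can construct a surrogate $\hat Q$ and an unbiased estimator $\hat I$ of $\int Q\,d\rho$ such that*

$$\big(\mathbb E\|Q-\hat Q\|^2\big)^{1/2}\le Ck^{-1/p+\eta},\qquad\Big(\mathbb E\Big|\hat I-\int Q\,d\rho\Big|^2\Big)^{1/2}\le Ck^{-1/2-1/p+\eta}.$$

*The constant $C$ depends only on $p$, $\eta$ and $B$.*

**Proof.** Consider one pass of the loop, and suppose that $Q\in\mathcal A$ and $\operatorname{diam}\mathcal A\le\epsilon$. All expectations below are conditional on the earlier samples. Note that $\kappa_t\epsilon\ge R^4\tau$ for every $t$.

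The list $\mathcal L_0$ is an $h_0$-list, because $k_0\log(3/\tau)\le\tau^{-p-1}$. Lemma 2 gives $\mathbb E\,d(Q,\mathcal L_0)^2\le CR^3\tau^2$. By Markov's inequality, $Q\in\mathcal A_0$ except with probability $1/R$.

Suppose $Q\in\mathcal A_t$ with $t<T$. Corollary 1 applies to $\mathcal A_t$ with $\Lambda_t=Rh_t\kappa_t^{-6}\tau^{2-p}$. By (3.1),

$$\frac{R^2\Lambda_t}{k_0h_{t+1}}\le R^{6K+3}\,\tau^{-\beta}\,\tau^{2-p}\,\tau^{p+2\beta}\le\tau^2 .$$

Lemma 3(a) now gives

$$\mathbb E\,d(Q,\mathcal L_{t+1})^2\le C\log(1/\tau)R^2\kappa_t\Delta^2\le R^{-1}\kappa_{t+1}^2\Delta^2 .$$

So $Q\in\mathcal A_{t+1}$ except with probability $1/R$.

Finally, suppose $Q\in\mathcal A_T$. This set has complexity $\Lambda_T\le k_0\tau^2$ at accuracy $CR^{-2}\epsilon$. Lemma 3(b) gives $\mathbb E\|Q-\hat f\|^2\le C\log(1/\tau)R^{-4}\epsilon^2$. Thus $Q$ survives step 3 except with probability $1/R$. The new set has diameter at most $\epsilon/R$.

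There are at most $M$ passes. For large $R$, with probability at least $3/4$, the output is therefore within $R^K\tau\le\tau^{1-\beta}$ of $Q$.

Repeat the algorithm independently $\lceil16\log(1/\tau)\rceil$ times. Let $\hat Q$ be an output that lies within $2\tau^{1-\beta}$ of more than half of the outputs, or the first output if none does. By Hoeffding's inequality, more than half of the runs succeed except with probability $\tau^2$, and in that case $\|Q-\hat Q\|\le3\tau^{1-\beta}$. Since $\|Q-\hat Q\|\le2$ always,

$$\mathbb E\|Q-\hat Q\|^2\le13\,\tau^{2-2\beta}.$$

The number of samples used is at most $C\tau^{-p-3\beta}$.

Choose $\beta$ with $(1-\beta)/(p+3\beta)\ge1/p-\eta$. Take the largest $R$ for which the bound $C\tau^{-p-3\beta}$ is at most $k/2$. This proves the first estimate for large $k$, and the remaining $k$ are covered by enlarging $C$.

For the second estimate we use $\hat Q$ as a control variate, a classical device (see [4, 16]). With $k'=\lceil k/2\rceil$ new samples, put

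$$\hat I=\int\hat Q\,d\rho+\frac1{k'}\sum_{j=1}^{k'}(Q-\hat Q)(y^j).$$

The integral requires no evaluation of $Q$. The estimator is unbiased, with variance at most $\mathbb E\|Q-\hat Q\|^2/k'$. □

**Remark 1 (Cost and smoothness).** The sets $\mathcal N_a$ are found by exhaustive search, and we claim no bound on arithmetic cost. The order $q$ produced by the proof is exponential in $1/\eta$. If (A2) holds for every $q$, with bounds independent of $N$, then every $\eta>0$ is allowed.

## 4 Examples

### 4.1 Superpositions of plane waves

The class $\mathcal B_q$ of the introduction is the unit ball of a Barron-type norm [5]. This norm is submultiplicative, because $1+|\xi\pm\xi'|\le(1+|\xi|)(1+|\xi'|)$. Up to a factor independent of $N$, the class contains the following functions.

- The QoI $\exp(-\frac12\langle y,Ay\rangle)$, for positive semidefinite $A$ of bounded trace. This is the form used in [17, §4.2], here with Gaussian inputs. The frequencies have law $N(0,A)$.
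- The Feynman–Kac functional $\mathbb E_X\exp\big(-\int_0^{t_0}\Phi(\langle w(X_t),y\rangle)\,dt\big)$, for any process $X$, any $|w(x)|\le1$, and a fixed time $t_0$ and Schwartz function $\Phi$. This follows from the exponential series and submultiplicativity. It covers parabolic equations with a random potential of arbitrary correlation.

**Theorem 3 (Gradients versus values).** *Let $q\ge2$ be an integer and $\eta>0$. On $\mathcal B_q$, with positive constants depending only on $q$ and $\eta$:*

*(a) $e_k^{\rm grad}\le Ck^{-1+\eta}$, provided $q\ge q_0(\eta)$;*

*(b) $e_k^{\rm grad}\ge ck^{-1-\eta}$;*

*(c) $ck^{-1/2}\le e_k^{\rm val}\le k^{-1/2}$.*

*The lower bounds hold for all adaptive randomized methods.*

**Proof.** (a) We verify Assumption 1 with $p=2$. Condition (A1) is immediate. The squared Hermite norms of $e^{i\langle\xi,y\rangle}$ form the Poisson distribution with mean $|\xi|^2$. Its $q$th moment is at most $C_q(1+|\xi|)^{2q}$, so Minkowski's inequality gives (A2).

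For (A3) we use Maurey's sampling argument, as in [5]. Move the mass of $\{|\xi|>4/\tau\}$ to the zero wave $(\xi,b)=(0,\pi/2)$, which changes $Q$ by at most $\tau/4$. Add mass at the same point to make $\alpha$ a probability measure.

Draw $s_0=\lceil Ca^{-2}\log(e/\tau)\rceil$ waves from $\alpha$. At each $y$, their average is within $a$ of its mean except with probability $2e^{-s_0a^2/2}$, and it is always within 2. Hence some draw has error at most $\tau/4$ in $[\cdot]_a$. Round its phases to multiples of $\tau/4$ in $[0,2\pi]$.

The resulting functions $S(z)=s_0^{-1}\sum_j\cos(z_j+b_j)$ are one-Lipschitz, and there are at most $(C/\tau)^{s_0}$ of them. The rows of $W$ are the sampled frequencies. Padding $W$ with zero rows up to $s=\lceil Cs_0\log(e/\tau)\rceil$ gives (A3). Now apply Theorem 2.

For the lower bounds it suffices to bound the average error of deterministic methods against a random $Q$.

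(b) We use Bakhvalov's construction [4]. Fix an even $N$ with $(q+1)/N\le\eta$, and a nonzero bump $0\le\chi\in C_c^\infty((0,1)^N)$. Let $J=\lceil(2k)^{1/N}\rceil$ and

$$Q(y)=A\sum_{i\in\{0,\dots,J-1\}^N}\varepsilon_i\,\chi(Jy-i),$$

with independent random signs $\varepsilon_i$. Put $r=q+N/2+1$. By Fourier inversion and Cauchy–Schwarz, the Barron norm of $Q$ is at most $C\|Q\|_{H^r(\mathbb R^N)}\le CAJ^r$. So $Q\in\mathcal B_q$ for $A=cJ^{-r}$.

Each evaluation reveals at most one sign, even with the gradient. At least $k$ signs therefore remain independent and uniform given the data. Each contributes at least $cAJ^{-N}$ in absolute value to $\int Q\,d\rho$. The error is thus at least

$$c\sqrt k\,AJ^{-N}\ge ck^{-1-(q+1)/N}.$$

(c) Monte Carlo gives the upper bound. For the lower bound we may assume $k\ge2$. Take $N=2k$, $w\sim N(0,I/N)$ and $Q(y)=3^{-q}\cos\langle w,y\rangle$. Then

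$$\int Q\,d\rho=3^{-q}e^{-|w|^2/2},$$

and $Q\in\mathcal B_q$ on the event $|w|\le2$, which has probability at least $3/4$.

Give the method the numbers $\langle w,y^j\rangle$ at its query points. We may then assume that the points are orthonormal. Given the data, $|w|^2$ is a known number plus a variable with law $\chi_k^2/(2k)$, whose density is at most $C\sqrt k$.

For any estimate, the values of $|w|^2\in[0,4]$ for which the error is at most $t$ form an interval of length at most $C_qt$. With $t=ck^{-1/2}$, this interval has conditional probability at most $1/4$. So, with probability at least $1/2$, we have $Q\in\mathcal B_q$ and the error exceeds $t$. □

### 4.2 Neutron transport with stochastic cross-sections

Consider the criticality problem of [17] on the slab $[0,1]$, with no incoming neutrons:

$$\mu\,\partial_x\psi+\sigma_T\psi=(\sigma_s+\lambda\sigma_f)\phi,\qquad\phi=\frac12\int_{-1}^1\psi\,d\mu,\qquad\lambda=\frac\nu{k_{\rm eff}} .$$

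Here $\sigma_T=\sigma_c+\sigma_s+\sigma_f$. Put $\varsigma=\sigma_s+\lambda\sigma_f$ and $t(x)=\int_0^x\sigma_T$, and let $E_1(t)=\int_t^\infty e^{-z}\,dz/z$. Integrating along characteristics gives the usual integral form of the problem: a positive flux exists when the largest eigenvalue $r(\sigma,\lambda)$ of the kernel

$$H(x,x')=\tfrac12\sqrt{\varsigma(x)}\;E_1(|t(x)-t(x')|)\,\sqrt{\varsigma(x')}$$

on $L^2(0,1)$ equals 1. This condition defines $k_{\rm eff}$.

For $b\ge1$, call $\sigma=(\sigma_c,\sigma_s,\sigma_f)$ *$b$-admissible* if

$$1/b\le\sigma_s\le b,\qquad0\le\sigma_c,\sigma_f\le b,\qquad\int_0^1\sigma_f\ge1/b .$$

Fix a smooth $\Phi:\mathbb R\to[-1,1]$ with bounded derivatives of all orders, and let

$$\sigma_i(x,y)=\bar\sigma_i(x)+c_i(x)\,\Phi(\langle w_i(x),y\rangle),\qquad i\in\{c,s,f\}. \tag{4.1}$$

The functions $\bar\sigma_i,c_i,w_i$ need only be measurable, with $|\bar\sigma_i|,|c_i|\le b$ and $|w_i|\le1$. Thus the Gaussian fields have variance at most 1 and arbitrary correlation. Taking $\Phi(z)=\operatorname{erf}(z/\sqrt2)$, with a different coordinate vector $w_i$ for each cell and each type, gives the independent uniform cross-sections of [17, §4.3].

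**Theorem 4 (Criticality).** *Suppose (4.1) is $b$-admissible for every $y$. For every $\eta>0$, $k\ge2$ gradient samples give an unbiased estimator of $\int k_{\rm eff}\,d\rho$ with root mean square error at most $Ck^{-1+\eta}$. The constant depends only on $b,\nu,\Phi,\eta$, and the method does not use $\bar\sigma_i$, $c_i$ or $w_i$.*

**Proof.** We verify Assumption 1, with $p=2$ and any $q$, for the class of all these QoIs divided by a constant. Constants may depend on $b,\nu,\Phi,q$. Steps 1–3 concern $2b$-admissible cross-sections.

*Step 1: the eigenvalue.* We have $\varsigma\le\sigma_T$ for $0\le\lambda\le1$, and $\int_0^\infty E_1=1$. The Schur test with $\sqrt\varsigma$ therefore gives $r<1$ for these $\lambda$. The Rayleigh quotient of $\sqrt\varsigma$ gives $r\ge(1+\lambda)/C$. We may thus restrict to $1\le\lambda\le C$, where

$$1/C\le H(x,x')\le C\log(e/|x-x'|).$$

It follows that the positive unit eigenfunction $u$ satisfies $1/C\le u\le C$. For a small constant $c>0$, the kernel $H-c\,u\otimes u$ is nonnegative, and by the Schur test with $u$ its norm is $r-c$. So $H$ has a spectral gap of at least $c$. Hence $r$ is an analytic function of $H$ near each such operator, with uniformly bounded derivatives of each order. Moreover,

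$$\partial_\lambda r=r\int_0^1u^2\sigma_f/\varsigma\ge1/C. \tag{4.2}$$

The equation $r=1$ therefore has a unique root $\lambda\in[1,C]$.

*Step 2: smoothness.* Let $\sigma$ vary with a parameter $\vartheta$ so that $|\partial_\vartheta^j\sigma(x)|\le CZ(x)^j$ for $j\le q$, where $Z\ge1$ is bounded. Put

$$Y(x,x')=Z(x)+Z(x')+\Big(\frac1{x'-x}\int_x^{x'}Z^q\Big)^{1/q}.$$

We have $|E_1^{(j)}(t)|\le Ct^{-j}$ for $1\le j\le q$, and $|t(x)-t(x')|\ge|x-x'|/C$. The chain rule gives

$$|\partial_\vartheta^j\partial_\lambda^lH(x,x')|\le CY(x,x')^q\log(e/|x-x'|),\qquad j+l\le q.$$

These kernels have Hilbert–Schmidt norm at most $C\Theta$, where $\Theta=\|Y^q\|_{L^4([0,1]^2)}$. By Step 1 and implicit differentiation, the first $q$ derivatives of $k_{\rm eff}$ in $\vartheta$ are bounded by a fixed polynomial in $\Theta$.

Taking $Z=1$ shows that $k_{\rm eff}$ is Lipschitz in the supremum norm of $\sigma$. This gives (A1) after rescaling.

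For (A2), take independent $y,g\sim\rho$, the path $y_\vartheta=y\cos\vartheta+g\sin\vartheta$, and

$$Z(x)=1+\sum_i\big(|\langle w_i(x),y\rangle|+|\langle w_i(x),g\rangle|\big).$$

Every moment of $Z(x)$ is bounded uniformly in $x$ and $N$. By Jensen's inequality the same holds for $\Theta$. With $F=k_{\rm eff}$ we conclude that $\mathbb E|\partial_\vartheta^qF(y_\vartheta)|^2\le C$.

The stationary process $F(y_\vartheta)$ has correlation function $\sum_d\|F_d\|^2\cos^d\vartheta$, and $\cos^d\vartheta$ is the characteristic function of a sum $\Sigma_d$ of $d$ random signs. Applying Fatou's lemma to $q$th difference quotients gives

$$\sum_dd^q\|F_d\|^2\le\sum_d\mathbb E\big[\Sigma_d^{2q}\big]\,\|F_d\|^2\le C .$$

*Step 3: weak continuity.* Suppose $\big|\int_0^x(\sigma_i-\tilde\sigma_i)\big|\le\delta\le1/3$ for all $x$ and $i$. We claim that

$$|k_{\rm eff}(\sigma)-k_{\rm eff}(\tilde\sigma)|\le C\delta\log(e/\delta). \tag{4.3}$$

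Fix $\lambda$, and mark the quantities belonging to $\tilde\sigma$ with a tilde. Let $m\le C$ be the density of the image of $\varsigma\,dx$ under $t$. Let $E$ be convolution with $\frac12E_1(|\cdot|)$ on $L^2(\mathbb R)$, whose Fourier multiplier is $\arctan(\xi)/\xi\in(0,1]$. A change of variables gives

$$r=\|\sqrt m\,E\sqrt m\|_{\rm op}=\|E^{1/2}mE^{1/2}\|_{\rm op}.$$

Let $v$ be a top unit eigenvector of the last operator, and put $\varphi=E^{1/2}v$. Then $r=\int m\varphi^2$ and $\tilde r\ge\int\tilde m\varphi^2$. Hence

$$r-\tilde r\le\int_0^1\varphi(t(x))^2(\varsigma-\tilde\varsigma)\,dx+\int_0^1\big(\varphi(t(x))^2-\varphi(\tilde t(x))^2\big)\tilde\varsigma\,dx .$$

The identity $r\varphi=E(m\varphi)$ and $E_1\in L^2$ show that $|\varphi|\le C$. The same identity then gives $\varphi$ the modulus of continuity $Cz\log(e/z)$, $z\le1$, since this bounds the $L^1$ modulus of $E_1(|\cdot|)$.

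As $|t-\tilde t|\le3\delta$, the second integral is at most $C\delta\log(e/\delta)$. In the first, replace $\varphi(t(x))^2$ by its piecewise linear interpolant on $\lceil1/\delta\rceil$ equal cells. The interpolant has error at most $C\delta\log(e/\delta)$ and slope at most $C\log(e/\delta)$, so integration by parts gives the same bound. Symmetry and (4.2) now prove (4.3).

*Step 4: the models.* Given $\tau\le a\le1$, put $\delta=a/(C\log(e/a))$ with $C$ large. Divide the slab into $J=\lceil C'a^{-2}\log^3(e/\tau)\rceil$ equal cells, with $C'$ large. Choose independent uniform points $x_j$, one in each cell, and let $\tilde\sigma=\sigma(x_j,y)$ on the $j$th cell.

Fix $y$. By Hoeffding's inequality at the cell boundaries, the hypothesis of Step 3 holds except with probability $c\tau^2$, where $c$ is as small as we like. In that case $\tilde\sigma$ is $2b$-admissible, and (4.3) gives $|k_{\rm eff}(\sigma)-k_{\rm eff}(\tilde\sigma)|\le a$.

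By Step 2, $k_{\rm eff}$ extends from the admissible piecewise constant cross-sections to a bounded Lipschitz function on $\mathbb R^{3J}$. Using this extension and averaging over $y$, we find points $x_j$ for which the error in $[\cdot]_a$ is at most $\tau/2$.

Round the numbers $\bar\sigma_i(x_j)$ and $c_i(x_j)$ to multiples of $\tau/C$. The result is one of at most $(C/\tau)^{6J}$ fixed Lipschitz functions of the $3J$ linear forms $\langle w_i(x_j),y\rangle$. Rescaling $W$ and padding it with zero rows gives (A3) with $p=2$. Theorem 2 completes the proof. □

**Remark 2 (Scope).** Theorem 4 does not require the uncertainty to be small. Its range affects the constant but not the exponent. The lower bounds of Theorem 3 concern the plane-wave classes, and we do not claim them for the reactor problem.

## 5 Conclusions

For smooth superpositions of plane waves with Gaussian inputs, the best dimension-independent exponent for computing an expectation is $1/2$ with function values. With gradients it tends to $1$ as the smoothness grows, and it never exceeds $1$. The linear rate proposed in [17] is therefore correct for this class, up to an arbitrarily small power and with every evaluation counted. The same upper bound holds for the slab criticality problem of §4.2, and Theorem 2 gives a rate for every class satisfying Assumption 1.

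It remains open whether these rates can be attained with polynomial arithmetic cost, whether the loss $k^\eta$ can be replaced by a power of $\log k$, and what holds for inputs that are not smooth transforms of Gaussian variables.
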